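\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\vb}[1]{\mathbf{#1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}

\begin{document}

\title{Tensor Sandwich Without Factors: A Short Proof of Adaptive Completion for Low CP-Rank Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Haselby, Karnik and Iwen proved that an $n\times n\times n$ tensor of CP-rank $r$ with suitable factor matrices can be completed from $\mathcal{O}(nr\log^2 r)$ adaptively chosen entries. Their proof, like its later refinement, rests on an adaptive matrix completion theorem and on Jennrich's algorithm. We give a short, self-contained proof that needs neither. The main observation is that any identity $\vb{P}\vb{T}_k=\vb{T}_k\vb{Q}$ that holds for a few slices $\vb{T}_k$ holds for all of them, and that these identities confine the slices to a known space of dimension at most $r$. The algorithm only solves linear systems, and the only probabilistic step is a coupon collector estimate. The proof also gives the sharper known bound $\mathcal{O}(nr\log r)$, with explicit constants.
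\end{abstract}

\section{Introduction}

Let $r\le n$, and let $\calT\in\R^{n\times n\times n}$ be an unknown tensor of the form
\begin{equation}\label{eq:cp}
\calT=\sum_{i=1}^r \vb{a}_i\circ\vb{b}_i\circ\vb{c}_i ,
\end{equation}
where $\vb{a}_i,\vb{b}_i,\vb{c}_i\in\R^n$ and $\circ$ is the outer product. Its mode-$3$ \emph{slices} are the matrices
\[
\vb{T}_k:=\calT_{:,:,k}=\sum_{i=1}^r(\vb{c}_i)_k\,\vb{a}_i\vb{b}_i^T,
\]
for $k\in[n]:=\{1,\dots,n\}$. We want to recover $\calT$ exactly from few of its entries. The sampling is adaptive, which means that the positions requested in each round may depend on the values seen earlier.

The guarantee is stated in terms of the \emph{factor matrices} $\vb{A},\vb{B},\vb{C}\in\R^{n\times r}$, whose $i$th columns are $\vb{a}_i,\vb{b}_i,\vb{c}_i$. Write $\Pi_U$ for the orthogonal projection onto a subspace $U\subseteq\R^n$, and $\vb{e}_1,\dots,\vb{e}_n$ for the standard basis. If $\dim U=r$, the \emph{coherence} of $U$ is
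\[
\mu(U):=\frac nr\max_{i\in[n]}\|\Pi_U\vb{e}_i\|_2^2 .
\]
A matrix has \emph{Kruskal rank} at least $2$ if it has at least two columns and every two of them are linearly independent. Logarithms are natural.

Following \cite{sandwich}, for $r,s\le n$ and $\mu_0\in[1,n/r]$ let $\mathbb{T}(n,r,\mu_0,s)$ consist of the tensors \eqref{eq:cp} such that
\begin{enumerate}
\item[(a)] $\vb{A}$ and $\vb{B}$ have rank $r$;
\item[(b)] the column space $U$ of $\vb{A}$ satisfies $\mu(U)\le\mu_0$;
\item[(c)] any $s$ rows of $\vb{C}$ form a matrix of Kruskal rank at least $2$.
\end{enumerate}
The algorithm is given the parameters of the class, and arithmetic is exact.

\begin{theorem}\label{thm:main}
Let $\calT\in\mathbb{T}(n,r,\mu_0,s)$. For $0<\delta<1$, Algorithm~\ref{alg:main} observes at most
\begin{equation}\label{eq:count}
sn\lceil\mu_0r\log(r/\delta)\rceil+2nr
\end{equation}
entries in three rounds, performs a number of arithmetic operations polynomial in $n$ and $\log(1/\delta)$, and returns $\calT$ with probability at least $1-\delta$.

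In particular, for every $\delta>0$, at most $s\mu_0nr\log^2(r^2/\delta)$ adaptively sampled entries suffice to complete $\calT$ with probability at least $1-s\delta$.
\end{theorem}

The second assertion is the main theorem of Haselby, Karnik and Iwen \cite[Theorem~1]{sandwich}, with their absolute constant $C_1$ equal to $1$. Our algorithm differs from theirs, but it keeps their sandwich pattern of $s$ slices followed by at most $r$ fibers.

The proof has three stages. First, we observe a few random rows of $s$ slices placed side by side. These rows span all the others, so $r$ entries of each remaining row complete the $s$ slices. Second, we find all pairs of matrices with $\vb{P}\vb{T}_k=\vb{T}_k\vb{Q}$ on the completed slices. In suitable bases, each entry of this equation involves at most two columns of $\vb{C}$. Assumption (c) therefore carries the equation over to every slice, and this places all slices in a known space of dimension at most $r$. Third, $r$ entries of each slice complete the tensor.

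Assumption (b) is used once, in the first stage, and (c) is used once, in the second. The factor matrices appear only in the analysis and are never computed.

\subsection{Related Work}

Adaptive sampling for low CP-rank tensors was studied by Krishnamurthy and Singh \cite{ks13}. The plan of completing a few slices and extending from them to the whole tensor comes from \cite{sandwich}; see also the earlier work of Shah, Rao and Tang \cite{shah}.

We know of two earlier proofs of the theorem. One is the original. The other is due to Haselby, Iwen, Karnik and Wang \cite[Theorem~1]{deli}, who already reduced $\log^2$ to $\log$. Both begin by quoting an adaptive matrix completion theorem, from \cite{ks14} and \cite{bz} respectively. Those theorems analyze a column-by-column subspace test by means of matrix concentration inequalities. Both proofs then recover $\vb{A}$ and $\vb{B}$ with Jennrich's algorithm \cite{lra}. This takes random combinations of slices, a pseudoinverse identity, an argument that eigenvalues are almost surely distinct, and a pairing of the columns of $\vb{A}$ with those of $\vb{B}$. Finally, they use the rank of a Khatri--Rao product to solve for $\vb{C}$. Here Lemma~\ref{lem:rows} replaces the matrix completion theorem, and the deterministic Lemma~\ref{lem:space} replaces the whole recovery of the factors. Both lemmas are proved from first principles, and no cited result is used in the proof.

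Our ingredients have precedents. Uniformly sampled rows are used to learn a row space exactly in \cite{tr} and \cite[Section~3.1]{cbsw}. The bound in Lemma~\ref{lem:rows} is known, since it follows from the matrix Chernoff inequality \cite{tropp}. We derive it instead by the classical coupon collector argument, using a support estimate whose one-dimensional case appears in \cite{rp}. The pairs $(\vb{P},\vb{Q})$ form the \emph{adjoint ring} of a bilinear map, introduced by Wilson \cite{wilson}. Passing from slices to pairs and back is an instance of the Galois connection of Brooksbank and Wilson \cite[Theorem~2.11]{bw}, and resembles taking a double commutant. In a related spirit, Domanov and De Lathauwer \cite{dd} compare the decompositions of two tensors without computing them. Our contribution is the use of the adjoint ring to predict unobserved slices, which we have not seen elsewhere, and the short proof that results.

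\section{Proof of Theorem~\ref{thm:main}}

Fix any $S\subseteq[n]$ with $|S|=s$, and let $m=\lceil\mu_0r\log(r/\delta)\rceil$. We use the following fact twice.
\begin{quote}
$(\ast)$ A vector $\vb{x}$ in a known $d$-dimensional subspace can be recovered from $d$ of its entries, whose positions depend only on the subspace.
\end{quote}
Indeed, let the columns of $\vb{F}$ be a basis of the subspace, and let $K$ index $d$ independent rows of $\vb{F}$. Then $\vb{x}=\vb{F}(\vb{F}_K)^{-1}\vb{x}_K$, where a set in the subscript selects rows.

\subsection{Completing $s$ slices}

\begin{lemma}\label{lem:rows}
Draw $i_1,\dots,i_m$ independently and uniformly from $[n]$. With probability at least $1-\delta$, no nonzero vector of $U$ vanishes on $I=\{i_1,\dots,i_m\}$.
\end{lemma}

\begin{proof}
Let $V_t$ be the space of vectors in $U$ that vanish at $i_1,\dots,i_t$, and let $d_t=\dim V_t$, so that $d_0=r$. Let $J_t$ be the set of coordinates at which some vector of $V_t$ is nonzero. We have $\Pi_{V_t}\vb{e}_i=\vb{0}$ for $i\notin J_t$, and $\|\Pi_{V_t}\vb{e}_i\|_2\le\|\Pi_U\vb{e}_i\|_2$ for all $i$. So (b) gives
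\[
d_t=\tr\Pi_{V_t}=\sum_{i\in J_t}\|\Pi_{V_t}\vb{e}_i\|_2^2\le|J_t|\,\frac{\mu_0r}{n}.
\]
The dimension drops by one exactly when $i_{t+1}\in J_t$. Given the earlier draws, this has probability $|J_t|/n\ge d_t/(\mu_0r)$. Hence $\E d_{t+1}\le(1-\frac1{\mu_0r})\,\E d_t$, and
\[
\Pr(d_m\ge1)\le\E d_m\le re^{-m/(\mu_0r)}\le\delta.\qedhere
\]
\end{proof}

Let $\vb{M}\in\R^{n\times sn}$ consist of the slices $\vb{T}_k$, $k\in S$, side by side. Its columns lie in $U$, so its rank is at most $r$. Observe the rows $\vb{M}_I$, which contain at most $snm$ entries.

On the event of Lemma~\ref{lem:rows}, $\vb{M}_I\vb{y}=\vb{0}$ implies $\vb{M}\vb{y}=\vb{0}$, because $\vb{M}\vb{y}\in U$. Thus $\vb{M}_I$ and $\vb{M}$ have the same kernel, and hence the same row space. Applying $(\ast)$ to each row recovers $\vb{M}$ from at most $nr$ further entries.

\subsection{Learning a small space that contains every slice}

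With $\vb{P},\vb{Q},\vb{Z}$ ranging over $\R^{n\times n}$, define
\begin{align}
\calR&=\{(\vb{P},\vb{Q}):\vb{P}\vb{T}_k=\vb{T}_k\vb{Q}\text{ for all }k\in S\},\label{eq:R}\\
W&=\{\vb{Z}:\vb{P}\vb{Z}=\vb{Z}\vb{Q}\text{ for all }(\vb{P},\vb{Q})\in\calR\}.\label{eq:W}
\end{align}
In \eqref{eq:W} it suffices to use a basis of $\calR$. So $W$ is obtained from the completed slices by solving two homogeneous linear systems.

\begin{lemma}\label{lem:space}
The space $W$ contains $\vb{T}_k$ for every $k\in[n]$, and $\dim W\le r$.
\end{lemma}

\begin{proof}
By (a), there are invertible matrices $\vb{G},\vb{H}$ with $\vb{G}\vb{a}_i=\vb{e}_i$ and $\vb{b}_i^T\vb{H}=\vb{e}_i^T$ for $i\le r$. Replacing each $\vb{T}_k$ by $\vb{G}\vb{T}_k\vb{H}$ replaces each pair in $\calR$ by $(\vb{G}\vb{P}\vb{G}^{-1},\vb{H}^{-1}\vb{Q}\vb{H})$, and $W$ by $\vb{G}W\vb{H}$. This affects neither claim. Setting $\vb{c}_i=\vb{0}$ for $i>r$, we may therefore assume that
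\[
\vb{T}_k=\diag\big((\vb{c}_1)_k,\dots,(\vb{c}_n)_k\big)\quad\text{for all }k\in[n].
\]
Then, for all $i,j,k\in[n]$,
\[
(\vb{P}\vb{T}_k-\vb{T}_k\vb{Q})_{ij}=(P_{ij}\vb{c}_j-Q_{ij}\vb{c}_i)_k .
\]
If $(\vb{P},\vb{Q})\in\calR$, the vector $P_{ij}\vb{c}_j-Q_{ij}\vb{c}_i$ vanishes on $S$. It is a combination of at most two columns of $\vb{C}$, so by (c) it is the zero vector. Hence $\vb{P}\vb{T}_k=\vb{T}_k\vb{Q}$ for every $k\in[n]$, which is the first claim.

For the second claim, note that $\calR$ contains the pair
\[
\vb{P}=\diag(1,\dots,n),\quad \vb{Q}=\diag(1,\dots,r,0,\dots,0).
\]
Every $\vb{Z}\in W$ thus satisfies $(i-Q_{jj})Z_{ij}=0$ for all $i,j$. So $Z_{ij}=0$ unless $i=j\le r$.
\end{proof}

\subsection{Completing the remaining slices}

By Lemma~\ref{lem:space} and $(\ast)$, we can compute from $W$ at most $r$ positions $(i,j)$ whose entries determine any slice. Observing the fibers $\calT_{i,j,:}$ at these positions costs at most $nr$ entries and completes $\calT$.

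The procedure is summarized in Algorithm~\ref{alg:main}. It succeeds on the event of Lemma~\ref{lem:rows}, and all of its linear algebra is Gaussian elimination on systems of polynomial size. Off that event the first stage may return wrong slices, so we stop if the computed $W$ has dimension greater than $r$. Every run then observes at most $snm+2nr$ entries, which is \eqref{eq:count}.

It remains to deduce the second assertion. Assumption (c) forces $r,s\ge2$. If $\delta\ge1/s$ there is nothing to prove. Otherwise $L:=\log(r^2/\delta)>\log8>2$. Since $m\le\mu_0r(L+1)$ and $2\le s\mu_0$,
\[
snm+2nr\le s\mu_0nr(L+2)\le s\mu_0nrL^2 .
\]
As $1-\delta\ge1-s\delta$, this proves Theorem~\ref{thm:main}.\hfill$\square$

\begin{remark}\label{rem:weaker}
The proof of the first assertion used only one consequence of (c): for the chosen set $S$, any combination of at most two columns of $\vb{C}$ that vanishes on $S$ vanishes everywhere. This weaker hypothesis also makes sense for $r=1$. Moreover, it allows $\vb{C}$ to have parallel columns. In that case the rank-one terms of \eqref{eq:cp} are not unique, but $\calT$ is still completed.
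\end{remark}

\begin{remark}
If the factors themselves are wanted, then under (a) and (c) Jennrich's algorithm can be run on the completed tensor, with no further samples.
\end{remark}

\begin{algorithm}[ht]
\caption{Tensor Sandwich Without Factors}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $n,r,\mu_0,s,\delta$, and access to entries of $\calT$
\STATE Fix $S\subseteq[n]$ of size $s$, and write $\vb{M}=[\vb{T}_k]_{k\in S}$.
\STATE Form $I$ from $\lceil\mu_0r\log(r/\delta)\rceil$ independent uniform draws from $[n]$. Observe $\vb{M}_I$ (round 1).
\STATE Complete each row of $\vb{M}$ by $(\ast)$, using the row space of $\vb{M}_I$ (round 2).
\STATE Solve \eqref{eq:R} for $\calR$ and \eqref{eq:W} for $W$. If $\dim W>r$, stop and report failure.
\STATE Complete each slice by $(\ast)$, using $W$ (round 3).
\RETURN the completed slices
\end{algorithmic}
\end{algorithm}

\section{An Example}

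The second stage can be followed by hand in a small case. Take $n=r=3$ and $S=\{1,2\}$, and suppose the first stage finds that $\vb{T}_1$ is the identity and
\[
\vb{T}_2=\begin{bmatrix}0&1&0\\1&0&1\\0&1&0\end{bmatrix}.
\]
In \eqref{eq:R}, the first slice forces $\vb{P}=\vb{Q}$, and the second forces $\vb{P}$ to be a polynomial in $\vb{T}_2$. Solving \eqref{eq:W} gives
\[
W=\left\{\begin{bmatrix}x&y&z\\y&x+z&y\\z&y&x\end{bmatrix}:x,y,z\in\R\right\},
\]
so $\vb{T}_3$ is determined by its first row. The vectors $\vb{a}_i$ are multiples of $(1,0,-1)^T$ and $(1,\pm\sqrt2,1)^T$. Jennrich's algorithm would have to compute them, whereas $W$ is found over the rationals.

\section{Conclusions and Future Work}

The completion theorem of \cite{sandwich} follows from two elementary facts. Random rows of a matrix with incoherent column space span its row space, and the identities $\vb{P}\vb{T}_k=\vb{T}_k\vb{Q}$ extend from $s$ slices to all slices. Each fact supplies a space of dimension at most $r$ in which the missing entries can be interpolated.

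We chose the algorithm for the brevity of its analysis. Its linear systems have $\mathcal{O}(n^2)$ unknowns, so a direct implementation is slower than the adaptive method of \cite{deli}. Like the original theorem, ours concerns noiseless entries. It would be interesting to know whether approximate solutions of \eqref{eq:R} and \eqref{eq:W} lead to an equally short guarantee in the presence of noise.

\end{document}
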